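# Exact rates and constants of complete consistency for the wavelet regression estimator under negatively superadditive dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wavelet estimator in fixed design regression with negatively superadditive dependent (NSD) errors. Take a Hölder continuous scaling function with cubic decay, an equispaced design and the resolution $m=\lfloor(1-p)\log_2n\rfloor$, $0<p<1$. We find the exact worst-case constant in the rate $\sqrt{2^m\log n/n}$ of the stochastic error, at interior points and on interior intervals, under a moment condition that cannot be weakened. This is done for complete convergence and, when the errors form one sequence, for almost sure convergence. The constant is attained for every centered error law satisfying the moment condition. On intervals and at almost every point it is strictly larger than the constant for independent errors. We also give the sharp moment conditions for slower polynomial rates. Finally, for arbitrary designs, resolutions and marginal laws, we obtain an exact formula for the worst pointwise complete convergence constant, at any rate that holds in probability under independence.

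*Mathematics subject classification (2020):* 62G08, 62G20, 60F15.

*Keywords and phrases:* NSD random variables, wavelet estimator, complete consistency, law of the logarithm.

## 1. Introduction

Suppose that an unknown function $g$ on $[0,1]$ is observed through

$$Y_{ni}=g(t_{ni})+\varepsilon_{ni},\qquad 1\le i\le n. \tag{1.1}$$

The design points are nonrandom, and $t_{ni}\in A_{ni}=[s_{n(i-1)},s_{ni}]$, where $0=s_{n0}\le\dots\le s_{nn}=1$. Given a scaling function $\phi$ and a resolution $m=m_n$, put

$$E_m(t,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mt-k)\phi(2^ms-k).$$

The wavelet estimator of Antoniadis et al. (1994) is

$$g_n(t)=\sum_{i=1}^na_{ni}(t)Y_{ni},\qquad a_{ni}(t)=\int_{A_{ni}}E_m(t,s)\,ds. \tag{1.2}$$

**Definition 1.1** (Hu 2000). A function $\Psi$ on $\mathbb R^n$ is superadditive if $\Psi(x\vee y)+\Psi(x\wedge y)\ge\Psi(x)+\Psi(y)$ for all $x,y$. A random vector $\xi$ is NSD if $\mathrm E\Psi(\xi)\le\mathrm E\Psi(\xi^*)$ for every superadditive $\Psi$ for which both expectations are finite. Here $\xi^*$ has independent coordinates and the same marginal laws as $\xi$. A sequence is NSD if all its initial segments are.

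**Definition 1.2.** For random variables $\xi_n$, let

$$\Lambda(\xi_n)=\inf\Big\{y>0:\ \sum_n\mathrm P(|\xi_n|>y)<\infty\Big\}\in[0,\infty].$$

Thus $\xi_n\to0$ completely, in the sense of Hsu and Robbins (1947), exactly when $\Lambda(\xi_n)=0$.

Ding and Jiang (2023) considered NSD errors stochastically dominated by a variable $X$. They proved pointwise complete consistency of (1.2) when $2^m=O(n^{1/3})$ and $\mathrm E|X|^{5/2}<\infty$. They proved it also when $2^m=O(n^{1-p}\log^{-\delta}n)$, $\delta>1$, and $\mathrm E|X|^{1+2/p}<\infty$. The same estimator was studied by Ding and Chen (2019) for widely orthant dependent errors and by Wang et al. (2021) for extended negatively dependent errors. He and Chen (2021) obtained complete convergence rates close to $n^{-1/3}$ for $m$-extended negatively dependent errors. General weighted estimators with NSD errors were treated by Wang et al. (2014) and Shen et al. (2015).

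Sharper results exist under independence. The moment of order $1+1/p$ for weights of size $n^{-p}$ goes back to Pruitt (1966). Exact laws of the logarithm were proved by Lai (1974) for delayed sums, by Stadtmüller (1986) for kernel regression estimators, and by Giné and Nickl (2009) for wavelet density estimators. We know of no exact constant for (1.2) over the class of NSD errors.

This article determines that constant, which differs from the independent one. Proofs under negative dependence usually separate the positive weights from the negative ones, and the resulting loss looks like an artifact. We show that it is real. For any marginal laws, an NSD vector can make the two parts of the estimator large simultaneously. As a result, the norm $\|K\|_2$ of the kernel must be replaced by $\|K^+\|_2+\|K^-\|_2$.

Section 2 states the results. Section 3 contains the lemmas, Section 4 the proofs of the theorems, and Section 5 an example with explicit constants.

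The letters $c,C$ denote positive constants that may change from line to line. We write $x^\pm=\max(\pm x,0)$ and $\|f\|_J=\sup_{t\in J}|f(t)|$. The norm of $L^2(\mathbb R)$ or $\ell^2$ is $\|\cdot\|_2$. The quantile function of $\xi$ is $Q_\xi(u)=\inf\{y:\mathrm P(\xi\le y)\ge u\}$.

## 2. Assumptions and main results

Fix $0<p<1$. The following assumptions will be used.

**(A1)** $\phi$ is real and Hölder continuous of some order $\alpha\in(0,1]$, with $|\phi(x)|\le C(1+|x|)^{-3}$ and $\int\phi=1$. Its integer translates are orthonormal.

**(A2)** $\max_i(s_{ni}-s_{n(i-1)})=O(1/n)$, $m\to\infty$ and $2^m=O(n^{1-p})$.

**(A3)** $s_{ni}=i/n$ and $m=\lfloor(1-p)\log_2n\rfloor$. This is a special case of (A2).

**(A4)** The errors have mean zero, each row $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ is NSD, and $\mathrm P(|\varepsilon_{ni}|>y)\le C\,\mathrm P(|X|>y)$ for all $n,i$ and $y\ge0$.

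Let $J\subset(0,1)$ be a point or a nondegenerate compact interval, and let

$$Z_n(t)=g_n(t)-\mathrm Eg_n(t)=\sum_ia_{ni}(t)\varepsilon_{ni}.$$

We treat three modes of convergence together. Each has an upper limit $L(r_n)$ and an index $\gamma$.

| Mode | $J$ | Errors | $L(r_n)$ | $\gamma$ |
|---|---|---|---|---|
| (P) | point | array | $\Lambda(\Vert Z_n\Vert_J/r_n)$ | $1$ |
| (U) | interval | array | $\Lambda(\Vert Z_n\Vert_J/r_n)$ | $2-p$ |
| (S) | point or interval | $\varepsilon_{ni}=\varepsilon_i$ | $\limsup_n\Vert Z_n\Vert_J/r_n$ | $1-p$ |

In mode (S), statements about $L$ hold almost surely. Put $K_x(u)=E_0(x,x+u)$ and

$$\kappa(x)=\|K_x^+\|_2+\|K_x^-\|_2,\qquad \kappa_J=\limsup_{m\to\infty}\ \sup_{t\in J}\kappa(2^mt).$$

Define $\kappa_J^0$ in the same way from $\kappa^0(x)=\|K_x\|_2$.

**Theorem 2.1.** *Assume (A1) and (A3), fix a mode, and let $r_n=\sqrt{2^m\log n/n}$. Consider the condition*

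$$\mathrm E\left(\frac{X^2}{\log(e+|X|)}\right)^{1+\gamma/p}<\infty. \tag{2.1}$$

*(i) If (A4) and (2.1) hold and $\mathrm E\varepsilon_{ni}^2\le\sigma^2$ for all $n,i$, then*

$$L(r_n)\le\sigma\kappa_J\sqrt{2\gamma}. \tag{2.2}$$

*(ii) Let $X$ be any centered variable with variance $\sigma^2>0$ that satisfies (2.1). There is an NSD sequence $(\varepsilon_i)$ of copies of $X$ such that equality holds in (2.2) for $\varepsilon_{ni}=\varepsilon_i$. For independent copies of $X$, $L(r_n)=\sigma\kappa_J^0\sqrt{2\gamma}$.*

*(iii) If $X$ is centered and (2.1) fails, then $L(r_n)=\infty$ for independent copies of $X$.*

**Remark 2.1.** The functions $\kappa$ and $\kappa^0$ are continuous and $1$-periodic. Hence $\kappa_J=\max\kappa$ and $\kappa^0_J=\max\kappa^0$ when $J$ is an interval. The same holds for $J=\{t\}$ when $(2^mt)$ is dense modulo $1$, which is the case for almost every $t$. In these cases Lemma 3.1(ii) gives

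$$\kappa_J^0<\kappa_J\le\sqrt2\,\kappa_J^0$$

for every $\phi$ satisfying (A1).

With fewer moments, the rates are as follows.

**Theorem 2.2.** *Assume (A1), fix a mode, and let $0\le\rho<p/2$. If (A2) and (A4) hold and*

$$\mathrm E|X|^{(p+\gamma)/(p-\rho)}<\infty, \tag{2.3}$$

*then $L(n^{-\rho})=0$. If (A3) holds, $X$ is centered and (2.3) fails, then $L(n^{-\rho})=\infty$ for independent copies of $X$.*

**Remark 2.2.** The bias is bounded in Lemma 3.1(iv). It follows that $Z_n$ may be replaced by $g_n-g$ in each of these cases:

- in Theorem 2.1, if $g$ is Lipschitz and $p\le2/3$;
- in Theorem 2.2, if $g$ is Lipschitz and $n^\rho2^{-m}\to0$;
- in Theorem 2.2 with $\rho=0$, if $g$ is bounded and continuous at each point of $J$.

The endpoints must in general be excluded. For even $\phi$ and continuous $g$, one has $\mathrm Eg_n(0)\to g(0)/2$.

**Remark 2.3.** At interior points, both theorems of Ding and Jiang (2023) follow from mode (P) of Theorem 2.2 with $\rho=0$. The exponent $1+1/p$ in this case is Pruitt's, and we do not claim it as new. In particular, $5/2$ cannot be lowered for complete consistency at $p=2/3$.

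The moment of order $2/p$, one less than in their second theorem, already gives uniform complete consistency on $J$. For a single error sequence, order $1/p$ gives uniform strong consistency on $J$. Under (A3) with $p=2/3$, their moment $5/2$ gives $\|g_n-g\|_J=o(n^{-4/15})$ a.s. for such a sequence and Lipschitz $g$.

The last theorem needs no moments and no regularity of the design or resolution. Fix $t$, real weights $a_{ni}=a_{ni}(t)$ and the marginal laws of the errors. Let $\mathcal N$ be the class of rowwise NSD arrays with these marginals. Write $Y_{ni}^*$ for the observations under independent errors, and put

$$D_n=g_n(t)-g(t),\qquad U_n=\sum_ia_{ni}^+Y_{ni}^*-g(t),\qquad V_n=-\sum_ia_{ni}^-Y_{ni}^*.$$

Then $D_n^*=U_n+V_n$ is the estimation error under independence. With $\omega$ uniform on $(0,1)$, define the comonotone sum

$$W_n=Q_{U_n}(\omega)+Q_{V_n}(\omega).$$

**Theorem 2.3.** *(i) If $\eta>0$ and $\mathrm P(|D_n^*|>\eta)\le1/4$, then for all $y\ge0$,*

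$$\mathrm P(W_n>y+6\eta)\le\sup_{\mathcal N}\mathrm P(D_n>y+6\eta)\le\Big(38+\frac{2y}\eta\Big)\mathrm P(W_n>y).$$

*(ii) If $r_n>0$ and $D_n^*/r_n\to0$ in probability, then*

$$\max_{\mathcal N}\Lambda(D_n/r_n)=\Lambda(W_n/r_n)\le2\Lambda(D_n^*/r_n).$$

*In particular, $g_n(t)$ is completely consistent for every array in $\mathcal N$ if and only if it is so for the independent array.*

## 3. Some lemmas

We use three elementary facts. Subvectors and translates of an NSD vector are NSD. If $\xi$ is NSD, so is $-\xi$. A convex function of $\sum_ih_i(x_i)$ is superadditive when all the $h_i$ are nondecreasing.

**Lemma 3.1.** *Assume (A1), and for (iii) and (iv) also (A2).*

*(i) We have $|K_x(u)|\le C(1+|u|)^{-3}$, $\int K_x=1$ and $\|K_x\|_2^2=K_x(0)\ge c$. The kernel $E_0$ is uniformly $\alpha$-Hölder in each variable. The map $x\mapsto K_x$ is $1$-periodic and continuous into $L^2$.*

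*(ii) $\max\kappa^0<\max\kappa\le\sqrt2\max\kappa^0$.*

*(iii) Uniformly in $t,t'$,*

$$|a_{ni}(t)|\le Cn^{-p},\qquad\sum_i|a_{ni}(t)|\le C,\qquad\sum_i|a_{ni}(t)-a_{ni}(t')|\le Cn^2|t-t'|^\alpha.$$

*(iv) Let the errors be centered. If $g$ is bounded and continuous at each point of $J$, then $\|\mathrm Eg_n-g\|_J\to0$. If $g$ is Lipschitz, then $\|\mathrm Eg_n-g\|_J=O(2^{-m})$.*

*Proof.* (i) The decay and Hölder bounds follow from (A1) and $\sup_x\sum_k(1+|x-k|)^{-3}<\infty$. Periodicity is clear, and continuity in $L^2$ follows by dominated convergence. By (A1), the function $\sum_k\phi(x-k)$ and its square both have integral $1$ over $[0,1]$. Hence this function equals $1$, and $\int K_x=1$. Orthonormality gives $\|K_x\|_2^2=\sum_k\phi^2(x-k)=K_x(0)$, which is continuous, periodic and positive.

(ii) Let $x$ maximize $K_x(0)$, with maximum $M$. The Cauchy–Schwarz inequality gives $|K_x|\le M$, and (i) gives $\int K_x(M-K_x)=0$. If $K_x$ were nonnegative, it would take only the values $0$ and $M$. This is impossible for a continuous function that equals $M$ at $0$ and vanishes at infinity. So both $K_x^+$ and $K_x^-$ are nonzero, and $\kappa(x)>\kappa^0(x)$. The other inequality follows from $a+b\le\sqrt{2(a^2+b^2)}$.

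(iii) Integrate the bounds in (i).

(iv) Let $\Omega(h)=\sup\{|g(s)-g(t)|:t\in J,\ s\in[0,1],\ |s-t|\le h\}$. For $t\in J$, the integral of $|E_m(t,\cdot)|$ outside $[0,1]$ is $O(4^{-m})$. Therefore

$$\|\mathrm Eg_n-g\|_J\le C\int(1+|u|)^{-3}\,\Omega(2^{-m}|u|+C/n)\,du+C4^{-m},$$

which gives both claims. □

The next lemma produces the extremal errors. The density in its proof has the product form of Sarmanov (1966).

**Lemma 3.2.** *Let $\xi_1^*,\dots,\xi_k^*$ be independent, and let $w\in\mathbb R^k$ and $u,v\in\mathbb R$. There is an NSD vector $\xi$ with the same marginals, whose law has a bounded density with respect to that of $\xi^*$, such that*

$$\mathrm P\Big(\sum_iw_i\xi_i\ge u+v\Big)\ge\min\Big\{\mathrm P\Big(\sum_iw_i^+\xi_i^*\ge u\Big),\ \mathrm P\Big(-\sum_iw_i^-\xi_i^*\ge v\Big)\Big\}.$$

*Proof.* Let $\mu$ be the joint law of the $\xi_i^*$ with $w_i\ge0$, and let $\mu'$ be that of the others. The set $A=\{x:\sum w_i^+x_i\ge u\}$ is increasing, and $B=\{y:-\sum w_i^-y_i\ge v\}$ is decreasing. Put $\beta=\mu(A)$ and $\beta'=\mu'(B)$. If either number is $0$ or $1$, take $\xi=\xi^*$.

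Otherwise, give $\xi$ the following density with respect to $\mu\otimes\mu'$:

$$1+\frac{(1_A(x)-\beta)(1_B(y)-\beta')}{\max\{\beta(1-\beta'),\ \beta'(1-\beta)\}}.$$

It is bounded and nonnegative, and it preserves the marginals $\mu$ and $\mu'$. It vanishes on $A\times B^c$ if $\beta\le\beta'$, and on $A^c\times B$ if $\beta'\le\beta$. Hence $\mathrm P(\xi\in A\times B)=\min(\beta,\beta')$, which gives the inequality.

It remains to show that $\xi$ is NSD. Bounded nondecreasing functions of independent variables have nonnegative covariance (Esary et al. 1967). So $\mu(\cdot|A)$ is stochastically larger than $\mu(\cdot|A^c)$, and $\mu'(\cdot|B)$ is stochastically smaller than $\mu'(\cdot|B^c)$. Stochastically ordered laws on $\mathbb R^d$ admit a coordinatewise ordered coupling (Strassen 1965). Take independent pairs $(S,S')$ and $(T,T')$, with these four laws in this order, such that $S\ge S'$ and $T\le T'$.

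We have

$$(1_A-\beta)\,\mu=\beta(1-\beta)\big(\mu(\cdot|A)-\mu(\cdot|A^c)\big),$$

and similarly for $B$. Thus $\mathrm E\Psi(\xi)-\mathrm E\Psi(\xi^*)$ is a positive multiple of

$$\mathrm E\big[\Psi(S,T)+\Psi(S',T')-\Psi(S,T')-\Psi(S',T)\big].$$

All four terms are integrable, because the laws involved have bounded densities. The maximum of $(S,T)$ and $(S',T')$ is $(S,T')$, and their minimum is $(S',T)$. So the expression is nonpositive for superadditive $\Psi$. □

The next three lemmas use one of two normalizations, defined for real $\nu\ge2$:

$$b_\nu=\sqrt{\nu^p\log\nu}\quad\text{(logarithmic case)},\qquad b_\nu=\nu^{p-\rho}\quad\text{(power case)}.$$

Let $\ell(y)=\min\{n\ge2:b_n\ge y\}$. As $y\to\infty$, $\ell(y)$ has order $(y^2/\log y)^{1/p}$ in the first case and $y^{1/(p-\rho)}$ in the second. So (2.1), respectively (2.3), says that $\mathrm E\ell(|X|)^{p+\gamma}<\infty$. By Fubini's theorem this is equivalent to

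$$\sum_nn^{p+\gamma-1}\mathrm P(|X|>cb_n)<\infty\quad\text{for one, and then for every, }c>0. \tag{3.1}$$

Consider a family of finitely supported vectors $w$, each attached to a scale $\nu$. We call it *admissible* if, with a common constant $C$,

$$\max_i|w_i|\le C/b_\nu,\qquad\sum_i|w_i|\le C\nu^p/b_\nu.$$

In the power case, every admissible family is called *negligible*. In the logarithmic case, an admissible family is called negligible if $\sqrt{\log\nu}\,\|w\|_2\to0$ uniformly as $\nu\to\infty$. Changing the scales by bounded factors affects neither notion. We write $\langle w,\varepsilon\rangle=\sum_iw_i\varepsilon_i$, where $\varepsilon$ is a row of errors whose index set contains the support of $w$.

**Lemma 3.3.** *Assume (A4) and (3.1), and let $\delta>0$.*

- *In mode (P), $\sum_n\mathrm P(\max_i|w_i^{(n)}\varepsilon_{ni}|>\delta)<\infty$ for every admissible sequence $w^{(n)}$ with scales $n$.*
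- *In mode (U), $\sum_n\mathrm P(\max_i|\varepsilon_{ni}|>\delta b_n)<\infty$.*
- *In mode (S), $\max_{i\le n}|\varepsilon_i|=o(b_n)$ a.s.*

*Proof.* In mode (P), Markov's inequality bounds the $n$th term by

$$C\frac{n^p}{b_n}\,\mathrm E|X|1_{\{|X|>cb_n\}}.$$

Since $\sum_{n:\,b_n<y}n^p/b_n\le C\ell(y)^{p+1}/y$, the series is at most $C\,\mathrm E\ell(|X|/c)^{p+1}<\infty$.

In mode (U), $p+\gamma-1=1$, and the union bound suffices. In mode (S), $p+\gamma-1=0$, so $\varepsilon_i=o(b_i)$ a.s. by the Borel–Cantelli lemma. The claim follows because $b_n$ increases to infinity. □

The following bounds use truncation in the manner of Fuk and Nagaev (1971).

**Lemma 3.4.** *Assume (A4) and (3.1). For $y,\delta>0$, put*

$$P(w,y,\delta)=\mathrm P\big(|\langle w,\varepsilon\rangle|>y,\ \max_i|w_i\varepsilon_i|\le\delta\big).$$

*(i) In the logarithmic case, let all variances be at most $\sigma^2$. Suppose that an admissible family satisfies*

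$$\sigma\sqrt{\log\nu}\,(\|w^+\|_2+\|w^-\|_2)\le v_0<v$$

*for large $\nu$. Then for each $y>0$ there is $\delta>0$ such that $P(w,y,\delta)\le C\nu^{-y^2/(2v^2)}$ throughout the family. For independent errors, $\|w\|_2$ may replace $\|w^+\|_2+\|w^-\|_2$.*

*(ii) For a negligible family and any $y,R>0$, there is $\delta>0$ such that $P(w,y,\delta)\le C\nu^{-R}$.*

*(iii) Let $\mathcal W_n$ be sets of vectors with scale $n$ and support in $\{1,\dots,n\}$, which together form a negligible family. Suppose that $\#\mathcal W_n\le1$ in mode (P), and that $\#\mathcal W_n$ grows at most polynomially in the other modes. Then*

$$\max_{w\in\mathcal W_n}\Big|\sum_iw_i\varepsilon_{ni}\Big|\to0,$$

*completely in modes (P) and (U), and almost surely in mode (S). An empty maximum is $0$.*

*Proof.* In the logarithmic case, choose $q\in(2,3]$ with $q<2+2\gamma/p$. In the power case, let $q=\min\{2,(p+\gamma)/(p-\rho)\}\in(1,2]$. In both cases $\mathrm E|X|^q<\infty$, and for some $\tau>0$,

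$$\sum_i\mathrm E|w_i\varepsilon_i|^q\le C\nu^p/b_\nu^q\le C\nu^{-2\tau}.$$

Fix $\Theta>0$. Put $\delta=\tau/\Theta$ and $\lambda=\theta\log\nu$, where $0<\theta\le\Theta$. Let $\xi_i=(-\delta)\vee(w_i\varepsilon_i\wedge\delta)$. Since the errors are centered, $\sum_i|\mathrm E\xi_i|\le C\delta^{1-q}\nu^{-2\tau}$. Also $e^{\lambda|\xi_i|}\le\nu^\tau$.

For all real $z$,

$$e^z\le1+z+\chi z^2/2+|z|^qe^{|z|},$$

where $\chi=1$ in the logarithmic case and $\chi=0$ in the power case. If $w\ge0$, the NSD property therefore gives

$$\mathrm Ee^{\pm\lambda\sum_i\xi_i}\le\prod_i\mathrm Ee^{\pm\lambda\xi_i}\le C\exp\big(\chi\lambda^2\sigma^2\|w\|_2^2/2\big).$$

The last exponential is read as $1$ when $\chi=0$. Hence, uniformly in $\theta\le\Theta$,

$$P(w,y,\delta)\le C\exp\big(-\lambda y+\chi\lambda^2\sigma^2\|w\|_2^2/2\big). \tag{3.2}$$

For independent errors, (3.2) holds for weights of any sign.

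(i) Put $v_\pm=\sigma\sqrt{\log\nu}\,\|w^\pm\|_2+(v-v_0)/2$ and $y_\pm=yv_\pm/v$. Then $y_++y_-\le y$, so

$$P(w,y,\delta)\le P(w^+,y_+,\delta)+P(w^-,y_-,\delta).$$

Apply (3.2) with $\theta=y/(vv_\pm)$, which is at most $\Theta=2y/(v(v-v_0))$. Each term is at most $C\nu^{-y^2/(2v^2)}$. For independent errors, apply (3.2) to $w$ itself with $\theta=y/v^2$.

(ii) In the logarithmic case the variances are bounded by (A4), and we use (i) with $v$ small. In the power case, apply (3.2) to $w^\pm$ at level $y/2$, with $\theta=2R/y$.

(iii) Combine (ii) for large $R$, the union bound and Lemma 3.3. □

The matching lower bound uses the blocking argument of de Acosta (1983).

**Lemma 3.5.** *Let the $\varepsilon_i$ be i.i.d. and centered, with variance $\sigma^2\in(0,\infty)$, and let $\pi_\nu=\nu^{-\gamma+o(1)}$. In the logarithmic case, uniformly over an admissible family,*

$$Q_{\langle w,\varepsilon\rangle}(1-\pi_\nu)\ge\sigma\|w\|_2\sqrt{2\gamma\log\nu}-o(1).$$

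*Proof.* Admissibility implies that $\sqrt{\log\nu}\,\|w\|_2$ is bounded. It is enough to consider a sequence with $\nu\to\infty$ along which this quantity has a limit $s$. If $s=0$, Chebyshev's inequality shows that the quantile is eventually at least $-2\sigma\|w\|_2$, which tends to $0$.

Let $s>0$ and $0<\gamma'<\gamma''<\gamma$. With $\Phi$ the standard normal distribution function, choose $y>0$ so large that

$$1-\Phi(y)>\exp\big(-y^2\gamma''/(2\gamma')\big).$$

Put $k=\lfloor2\gamma'y^{-2}\log\nu\rfloor$. Since $\max_iw_i^2=o(\|w\|_2^2/k)$, the indices can be split into $k$ groups, each with squared weight $(1+o(1))\|w\|_2^2/k$.

By Lindeberg's theorem, the sum over a group exceeds $y\sigma\|w\|_2/\sqrt k$ with probability $1-\Phi(y)+o(1)$, uniformly over the groups. By independence, for large $\nu$,

$$\mathrm P\big(\langle w,\varepsilon\rangle>y\sigma\|w\|_2\sqrt k\big)\ge\nu^{-\gamma''}>\pi_\nu.$$

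The lower limit of the quantiles is thus at least $\sigma s\sqrt{2\gamma'}$. Let $\gamma'\uparrow\gamma$. □

The last lemma is needed only for Theorem 2.3. It combines convex comparison (Hu 2000, Shao 2000) with a stopping argument of the type used by Hoffmann-Jørgensen (1974).

**Lemma 3.6.** *Let $(\xi_1,\dots,\xi_n)$ be NSD, $S=\sum\xi_i$ and $S^*=\sum\xi_i^*$. If $\eta>0$ and $\mathrm P(|S^*|>\eta)\le1/4$, then for $y\ge-\eta$,*

$$\mathrm P(S>y+3\eta)\le(14+2y^+/\eta)\,\mathrm P(S^*>y).$$

*Proof.* It suffices to prove the bound for $y\ge0$ with $2\eta$ in place of $3\eta$. The case $y=0$ then covers $-\eta\le y<0$.

Conditioning on the first $k$ terms gives constants $c_k$, with $c_0=c_n=0$, such that $\mathrm P(|\sum_{i>k}\xi_i^*-c_k|>\eta)\le1/4$. Adding $c_i-c_{i-1}$ to the $i$th variable changes neither $S$ nor $S^*$. So we may assume that all $c_k=0$.

Write $S_k^*$ for the independent partial sums, and put $\pi=\mathrm P(S^*>y)$. Stopping at the first passage, as in Ottaviani's inequality, gives

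$$\mathrm P\Big(\max_{j\ge k}|S_j^*-S_k^*|>2\eta\Big)\le\frac13,\qquad\mathrm P\Big(\max_jS_j^*>y+\eta\Big)\le\frac43\pi. \tag{3.3}$$

Let $M=y+4\eta$. The events

$$\Big\{\max_{j<k}|S_j^*|\le2\eta,\ \ \xi_k^*>M,\ \ S^*-S_k^*\ge-\eta\Big\},\qquad1\le k\le n,$$

are disjoint and imply $S^*>y$. The $k$th has probability at least $\frac23\cdot\frac34\,\mathrm P(\xi_k>M)$. Hence $\sum_k\mathrm P(\xi_k>M)\le2\pi$.

Let $H=\max_{0\le k\le n}\sum_{i\le k}(\xi_i^*\wedge M)$. At their first passage above a level $z\ge0$, these truncated sums are at most $z+M$. Their increments are at most the untruncated ones. So (3.3) gives $\mathrm P(H>z+M+2\eta)\le\frac13\mathrm P(H>z)$, and

$$\mathrm E(H-y-\eta)^+\le\tfrac32(M+2\eta)\,\mathrm P(H>y+\eta)\le2(y+6\eta)\pi.$$

The function $(\sum_i(x_i\wedge M)-y-\eta)^+$ is bounded and superadditive. By Markov's inequality and the NSD property,

$$\mathrm P(S>y+2\eta)\le2\pi+\eta^{-1}\mathrm E(H-y-\eta)^+\le(14+2y/\eta)\pi.\qquad\square$$

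## 4. Proofs of the main results

In Theorem 2.1 we use the logarithmic normalization. In Theorem 2.2 we use the power normalization and put $r_n=n^{-\rho}$. In both cases $r_n\asymp b_n/n^p$. By Lemma 3.1(iii), the vectors

$$w(n,t)=(a_{ni}(t)/r_n)_{1\le i\le n},$$

extended by zeros, form an admissible family with scales $n$.

If $J$ is a point, let $G_n=J$. Otherwise, let $G_n$ be an $n^{-4/\alpha}$-net of $J$ of polynomial size. Then

$$0\le\frac{\|Z_n\|_J-\|Z_n\|_{G_n}}{r_n}\le\frac{C\max_i|\varepsilon_{ni}|}{nb_n}.$$

The difference is zero when $J$ is a point, and Lemma 3.3 applies otherwise. So we may replace $J$ by $G_n$ when bounding $L(r_n)$ from above.

### Proof of Theorem 2.1

**Step 1: the shape of the weights.** Put $\nu=\nu_m=2^{m/(1-p)}$. The sample sizes with resolution $m$ form the block $B_m=\mathbb N\cap[\nu_m,\nu_{m+1})$, on which $n\asymp\nu$. Define

$$f_{x,z,N}(u)=N^{-1/2}K_x\Big(\frac{u-z}N\Big),\qquad(Tf)_i=\int_{i-1}^if(u)\,du\quad(i\in\mathbb Z).$$

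The map $T:L^2\to\ell^2$ is a contraction. By (A3) and a change of variables, $\sqrt{\log n}\,w(n,t)$ is the restriction of $Tf_{2^mt,\,nt,\,n2^{-m}}$ to $1\le i\le n$. The omitted part has norm at most that of $K_{2^mt}$ outside $[-2^mt,2^m(1-t)]$. Thus, uniformly in $n\in B_m$ and $t\in J$,

$$\big\|\sqrt{\log\nu}\,w(n,t)-Tf_{2^mt,\,nt,\,n2^{-m}}\big\|_2\to0. \tag{4.1}$$

By Lemma 3.1(i), the set $\{K_x\}$ is compact in $L^2$. On a compact set, averaging over the cells of a grid converges uniformly to the identity as the mesh tends to $0$. Hence, uniformly in $x$ and $z$,

$$\|(Tf_{x,z,N})^\pm\|_2-\|K_x^\pm\|_2\to0\qquad(N\to\infty). \tag{4.2}$$

Small translations and dilations are also uniformly close to the identity on a compact set. Hence, uniformly,

$$\|f_{x,z,N}-f_{x',z',N'}\|_2\to0\quad\text{as}\quad\operatorname{dist}(x-x',\mathbb Z)+\frac{|z-z'|}N+\Big|\frac{N'}N-1\Big|\to0. \tag{4.3}$$

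**Step 2: proof of (i).** Fix $y>\sigma\kappa_J\sqrt{2\gamma}$ and $\eta>0$. Choose $v>\sigma\kappa_J$ such that $\Gamma=y^2/(2v^2)>\gamma$. By (4.1), (4.2) and Lemma 3.4(i), there is $\delta>0$ with

$$P(w(n,t),y,\delta)\le C\nu^{-\Gamma}\qquad(n\in B_m,\ t\in J). \tag{4.4}$$

In mode (P) we have $\Gamma>1$, so (4.4) and Lemma 3.3 give $L(r_n)\le y$.

For the other modes, define a set $\mathcal P$ of pairs. In mode (U), fix $n\in B_m$ and let $\mathcal P=\{n\}\times G_n$. In mode (S), let $\mathcal P=\{(n,t):n\in B_m,\ t\in G_n\}$. In either case all pairs in $\mathcal P$ use one error vector $\varepsilon$, of length $O(\nu)$.

Sort the pairs into classes according to the integer parts of

$$m\,(2^mt\bmod1),\qquad m\,nt/\nu^p,\qquad m\,n/\nu.$$

There are $O(m^3\nu^{1-p})$ classes. Choose a representative in each. By (4.1) and (4.3), the differences between the vectors $w(n,t)$ and the vectors of their representatives form a negligible family. There are polynomially many such differences at each scale.

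Apply (4.4) to the representatives and Lemma 3.4(ii) to the differences. For some $\delta'>0$, this gives

$$\mathrm P\Big(\max_{(n,t)\in\mathcal P}|\langle w(n,t),\varepsilon\rangle|>y+\eta,\ \ \max_i|\varepsilon_i|\le\delta'b_\nu\Big)\le Cm^3\nu^{1-p-\Gamma}+C\nu^{-2}.$$

In mode (U), $1-p-\Gamma<-1$, so the bound is summable over $n$. In mode (S), $1-p-\Gamma<0$, so it is summable over $m$. Lemma 3.3, with the Borel–Cantelli lemma in mode (S), gives $L(r_n)\le y+\eta$. This proves (i). For independent errors the same argument gives the bound with $\kappa_J^0$.

**Step 3: construction of the sequence in (ii).** Choose an infinite set $\mathcal M$ of levels and points $t_m\in J$ such that $x_m=2^mt_m$ satisfies $\kappa(x_m)\to\kappa_J$ along $\mathcal M$. Let $t_0$ be the midpoint of $J$. By thinning $\mathcal M$, we may assume that all its members are large and that the intervals $[t_0\nu_m/2,\nu_m]$, $m\in\mathcal M$, are disjoint.

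For $m\in\mathcal M$, put

$$N=\nu^p=\nu2^{-m},\qquad h=\lfloor\nu^{1-p}/m^2\rfloor,\qquad\pi=m^5\nu^{-\gamma}.$$

For $0\le j<h$, define

$$z_j=t_0\nu+3jmN,\qquad I_j=\{i:|i-z_j|\le mN\},\qquad w^j=\frac{1_{I_j}\,Tf_{x_m,z_j,N}}{\sqrt{\log\nu}}.$$

We have $z_j/\nu=t_0+O(1/m)$. The windows $I_j$ are disjoint and lie in $[t_0\nu/2,\nu]$. The vectors $w^j$ are admissible, and by the decay of $K_x$,

$$\max_j\big\|\sqrt{\log\nu}\,w^j-Tf_{x_m,z_j,N}\big\|_2\to0. \tag{4.5}$$

Let $\varepsilon^*$ consist of independent copies of $X$. Let $u_j$ and $v_j$ be the $(1-\pi)$-quantiles of $\langle(w^j)^+,\varepsilon^*\rangle$ and $-\langle(w^j)^-,\varepsilon^*\rangle$. By Lemma 3.5, (4.2) and (4.5), uniformly in $j$,

$$u_j+v_j\ge\sigma\kappa_J\sqrt{2\gamma}-o(1). \tag{4.6}$$

On each window $I_j$, give the errors the law supplied by Lemma 3.2 for $w^j,u_j,v_j$. At indices outside all windows, use copies of $X$. Make all the windows and all these remaining variables independent.

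The resulting sequence is NSD. Indeed, take a finite union of windows and single indices, and replace the windows one at a time by their independent versions. By Fubini's theorem, no replacement decreases the expectation of a superadditive function. The bounded densities ensure integrability.

The events

$$H_j=\{\langle w^j,\varepsilon\rangle\ge u_j+v_j\}$$

are independent, and each has probability at least $\pi$.

**Step 4: matching windows with sample sizes.** We define when a sample size $n$ *matches* a window $j$, together with a point $t_{nj}\in J$.

- If $J=\{t_0\}$, then $n$ matches $j$ when $0\le n-z_j/t_0\le N/m$, and $t_{nj}=t_0$. Each $j$ has at least $N/(2m)$ matches, and each $n$ has at most one.
- If $J$ is an interval, then $n$ matches $j$ when $\nu\le n\le\nu(1+1/m)$ and $\operatorname{dist}(2^mz_j/n-x_m,\mathbb Z)\le1/m$. We put $t_{nj}=z_j/n$, which lies in $J$ for large $m$.

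In the second case, the function $s\mapsto2^mz_j/s$ has derivative of order $-1/N$ on $[\nu,\nu(1+1/m)]$. Its range has length of order $2^m/m$. So the distance condition holds on at least $c2^m/m$ disjoint intervals of length at least $cN/m$. Each $j$ therefore has at least $c\nu/m^2$ matches.

For large $m$, all matched $n$ lie in $B_m$. Let $k_n$ be the number of windows matched by $n$. The counts above give

$$\sum_{n\in B_m}k_n\ge c\nu^\gamma/m^4\quad\text{in modes (P) and (U)},\qquad h\ge c\nu^\gamma/m^2\quad\text{in mode (S)}. \tag{4.7}$$

For a matched pair, the triples $(x_m,z_j,N)$ and $(2^mt_{nj},nt_{nj},n2^{-m})$ are within $O(1/m)$ of each other in the sense of (4.3). By (4.1) and (4.5), the differences $w(n,t_{nj})-w^j$ form a negligible family. They are supported in $\{1,\dots,n\}$. Lemma 3.4(iii) shows that

$$\Delta_n=\max_{j:\ n\text{ matches }j}|\langle w(n,t_{nj})-w^j,\varepsilon\rangle|\to0,$$

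completely in modes (P) and (U), and almost surely in mode (S).

Fix $y>0$ and $\eta>0$ with $y+\eta<\sigma\kappa_J\sqrt{2\gamma}$. By (4.6), for large $m\in\mathcal M$ we have $\|Z_n\|_J>yr_n$ whenever $n$ matches $j$, $H_j$ occurs and $\Delta_n\le\eta$.

In modes (P) and (U), it follows that

$$\mathrm P(\|Z_n\|_J>yr_n)+\mathrm P(\Delta_n>\eta)\ge1-(1-\pi)^{k_n}\ge\tfrac12\min(1,\pi k_n).$$

By (4.7), the right side sums to at least $1/2$ over $B_m$, for every large $m\in\mathcal M$. Since $\sum_n\mathrm P(\Delta_n>\eta)<\infty$, we get $L(r_n)\ge y$.

In mode (S), the probability that no $H_j$ occurs at level $m$ is at most $e^{-\pi h}\le e^{-cm^3}$. So almost surely some $H_j$ occurs at every large level in $\mathcal M$. Every window has a match, and again $L(r_n)\ge y$.

Thus equality holds in (2.2). For independent errors, choose $x_m$ with $\kappa^0(x_m)\to\kappa_J^0$. Omit the coupling, and replace $u_j+v_j$ by the $(1-\pi)$-quantile of $\langle w^j,\varepsilon^*\rangle$. Lemma 3.5 then gives (4.6) with $\kappa_J^0$, and Step 4 is unchanged. This proves (ii).

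**Step 5: proof of (iii).** Let the errors be independent copies of $X$. In mode (S), the event $\{L(r_n)<\infty\}$ is a tail event, since $\|a_{ni}\|_J/r_n\le C/b_n\to0$. It therefore suffices, in every mode, to assume $L(r_n)<\infty$ and deduce (3.1).

Let $\varepsilon_i^s=\varepsilon_i-\varepsilon_i'$ be the symmetrized errors, and let $Z_n^s$ be the corresponding process. Its upper limit is also finite. By Lemma 3.1(i) and (A3), for large $n$ and $t\in J$,

$$a_{ni}(t)/r_n\ge c/b_n\qquad\text{whenever }|i-nt|\le cn^p. \tag{4.8}$$

We use Lévy's inequality (Ledoux and Talagrand 1991, Proposition 2.3). For independent symmetric vectors $\zeta_i$ in a separable Banach space, it states that

$$\mathrm P\big(\max_i\|\zeta_i\|>y\big)\le2\,\mathrm P\Big(\Big\|\sum_i\zeta_i\Big\|>y\Big).$$

In modes (P) and (U), (4.8) gives at least $cn^{p+\gamma-1}$ indices $i$ with $\|a_{ni}\|_J/r_n\ge c/b_n$. Lévy's inequality and independence yield

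$$\sum_n\min\big\{1,\ n^{p+\gamma-1}\mathrm P(|\varepsilon_1^s|>Cb_n)\big\}<\infty.$$

Only finitely many terms can equal $1$, so (3.1) holds for $\varepsilon_1^s$.

In mode (S), fix $t\in J$ and choose $y$ with $\mathrm P(\sup_{n\ge2}|Z_n^s(t)|/r_n>y)\le1/4$. Apply Lévy's inequality to the maximum over $2\le n\le k$, and let $k\to\infty$. With probability at least $1/2$, we then have $|a_{ni}(t)\varepsilon_i^s|\le yr_n$ for all $n\ge2$ and $i\le n$.

Take $n=\lceil i/t\rceil$ in (4.8). For some $i_0$, with probability at least $1/2$, $|\varepsilon_i^s|\le Cb_i$ for all $i\ge i_0$. By independence, $\sum_i\mathrm P(|\varepsilon_1^s|>Cb_i)<\infty$, which is (3.1) for $\varepsilon_1^s$.

Finally, $\mathrm P(|X-\operatorname{med}X|>y)\le2\mathrm P(|\varepsilon_1^s|>y)$, so (3.1) holds for $X$. □

### Proof of Theorem 2.2

In the power case, the sets $\mathcal W_n=\{w(n,t):t\in G_n\}$ form a negligible family. Lemma 3.4(iii) and the reduction to $G_n$ give $L(n^{-\rho})=0$.

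For the converse, Step 5 applies without change to $b_n=n^{p-\rho}$. It shows that a finite upper limit implies (3.1), which is now (2.3). □

### Proof of Theorem 2.3

(i) We drop the index $n$. For real $y$, put $\pi=\mathrm P(W>y)$. If $0<\pi'<\pi$, then $u=Q_U(1-\pi')$ and $v=Q_V(1-\pi')$ satisfy

$$u+v>y,\qquad\mathrm P(U\ge u)\ge\pi',\qquad\mathrm P(V\ge v)\ge\pi'.$$

Apply Lemma 3.2 to the observations, with thresholds $u+g(t)$ and $v$. Letting $\pi'\uparrow\pi$ gives

$$\sup_{\mathcal N}\mathrm P(D>y)\ge\mathrm P(W>y)\qquad(y\in\mathbb R). \tag{4.9}$$

This proves the first inequality.

For the second, let $y\ge0$. We may assume $\pi<1/2$. Since $U$ and $V$ are independent, conditioning gives constants $d,d'$ with

$$\mathrm P(|U-d|>\eta)\le1/4,\qquad\mathrm P(|V-d'|>\eta)\le1/4.$$

Together with $\mathrm P(|U+V|>\eta)\le1/4$, this forces $|d+d'|\le3\eta$.

Now take $\pi<\pi'<1/2$, and define $u,v$ as before. Then $u+v\le y$, and both $\mathrm P(U>u)$ and $\mathrm P(V>v)$ are at most $\pi'$. In particular $u-d\ge-\eta$ and $v-d'\ge-\eta$. Hence

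$$(u-d)^++(v-d')^+\le y+5\eta.$$

For an array in $\mathcal N$, write $D=\tilde U+\tilde V$, where $\tilde U,\tilde V$ are defined like $U,V$ from the dependent observations. Each of $\tilde U-d$ and $\tilde V-d'$ is a sum of NSD variables, because its weights have one sign. Lemma 3.6 gives

$$\mathrm P(D>y+6\eta)\le\mathrm P(\tilde U>u+3\eta)+\mathrm P(\tilde V>v+3\eta)\le\Big(28+\frac{2(y+5\eta)}\eta\Big)\pi'.$$

Let $\pi'\downarrow\pi$.

(ii) All the preceding bounds also hold for $-D$ and $-W$, since $-W$ has the law of the comonotone sum of $-U$ and $-V$. For fixed $\eta>0$ and large $n$, part (i) applies with $\eta r_n$ and $yr_n$. Summing over $n$ and letting $\eta\downarrow0$ shows that $\Lambda(D_n/r_n)\le\Lambda(W_n/r_n)$ throughout $\mathcal N$.

To attain equality, assume $\Lambda(W_n/r_n)>0$ and take positive $y_k$ strictly increasing to this value. Split the integers into consecutive finite blocks such that $\mathrm P(|W_n|>y_kr_n)$ sums to at least $1$ over the $k$th block. By (4.9), applied with the appropriate sign, each $n$ in this block has an NSD row with

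$$\mathrm P(|D_n|>y_kr_n)\ge\tfrac14\mathrm P(|W_n|>y_kr_n).$$

For the array formed by these rows, $\Lambda(D_n/r_n)\ge y_k$ for every $k$.

Finally, in the notation of (i), independence gives $\frac34\mathrm P(U-d>y+4\eta)\le\mathrm P(D^*>y)$, and the same holds for $V-d'$. Hence

$$\mathrm P(W>2y+11\eta)\le\tfrac83\,\mathrm P(D^*>y).$$

Apply this for both signs, with $yr_n$ and $\eta r_n$. It yields $\Lambda(W_n/r_n)\le2\Lambda(D_n^*/r_n)$.

The last assertion follows with $r_n=1$, because complete convergence implies convergence in probability and the independent array belongs to $\mathcal N$. □

## 5. A numerical example

Let $\phi$ be the Franklin scaling function, whose translates form an orthonormal basis of the square integrable linear splines with integer knots. It is Lipschitz and decays exponentially, so (A1) holds. Take $t\in\{1/4,1/2,3/4\}$. Then $2^mt$ is eventually an integer, and only $K_0$ matters.

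The function $K_0$ is the linear spline that represents evaluation at $0$. Testing against the hat functions shows that its values $c_k$ at the integers satisfy

$$(c_{k-1}+4c_k+c_{k+1})/6=1_{\{k=0\}}.$$

Thus $c_k=\sqrt3(-\lambda)^{|k|}$ with $\lambda=2-\sqrt3$. Integration over the linear pieces gives

$$\|K_0\|_2^2=\sqrt3,\qquad\|K_0^-\|_2^2=\frac{2\lambda^2}{1-\lambda^4}=\frac{\sqrt3}{12},\qquad\frac{\kappa(0)}{\kappa^0(0)}=\frac{1+\sqrt{11}}{\sqrt{12}}\approx1.246.$$

Assume (A3) with $p=2/3$. Let $g$ be Lipschitz, and let the errors be centered copies of $X$ with variance $1$. Theorem 2.1 and Remark 2.2 give the following exact upper limits for $|g_n(t)-g(t)|/\sqrt{2^m\log n/n}$, rounded to three decimals.

| Mode | Required moment | Independent errors | Worst NSD errors |
|---|---|---|---|
| (P), complete | $\mathrm E\big[\lvert X\rvert^5\log^{-5/2}(e+\lvert X\rvert)\big]<\infty$ | $1.861$ | $2.319$ |
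| (S), almost sure | $\mathrm E\big[\lvert X\rvert^3\log^{-3/2}(e+\lvert X\rvert)\big]<\infty$ | $1.075$ | $1.339$ |

The negative part of this kernel carries only one twelfth of its squared norm, yet it allows NSD errors to raise the constant by almost a quarter.
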